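\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\e}{\varepsilon}

\title{Hardness Results for Learning the Intersection of Two Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for improperly learning the intersection of \emph{two} halfspaces from noiseless examples. In dimension $N$, this class can be learned from $O(N)$ examples if time is unlimited. For a single halfspace, linear programming achieves the same in polynomial time. We show that the second halfspace destroys this property, assuming that approximating worst-case lattice problems within polynomial factors takes exponential time. Learning from $N(\log N)^{O(1)}$ examples requires time $N^{(\log N)^{1-o(1)}}$, and every polynomial-time learner needs $N^{1+\Omega(1)}$ examples. This holds on the Boolean cube, with polynomially bounded weights, and when one of the two halfspaces is a monotone disjunction. To our knowledge, it is the first cryptographic lower bound for two halfspaces that places no restriction on the hypothesis.

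We also show unconditionally that statistical query algorithms for $k$ halfspaces need accuracy $N^{-k/2+\e}$ or $2^{N^{\Omega(1)}}$ queries. This corresponds to nearly $N^k$ examples, a quadratic gap for two halfspaces. Whether two halfspaces can be learned in polynomial time from a larger polynomial number of examples remains open.
\end{abstract}

\section{Introduction}

We study the complexity of learning the intersection of two halfspaces in the PAC model. A halfspace is a function $\R^N\to\{\pm1\}$ that equals $+1$ exactly when $\ip{w,x}\ge\theta$, for some weight vector $w$ and threshold $\theta$. For one halfspace, there is no conflict between saving time and saving data: a linear program on $O(N)$ examples gives any constant error, and $\Omega(N)$ examples are necessary~\cite{BEHW}. The intersection of two halfspaces also has VC dimension $O(N)$, so the same amount of data suffices in principle. We ask whether an efficient algorithm can make do with it.

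\begin{definition}
A distribution $D$ on $\R^N\times\{\pm1\}$ is an \emph{intersection of $k$ halfspaces} if there are halfspaces $f_1,\dots,f_k$ such that, almost surely, $y=+1$ if and only if $f_1(x)=\dots=f_k(x)=+1$. An algorithm \emph{learns the class to error $\e$} if, given independent examples from any such $D$, it outputs with probability at least $2/3$ a hypothesis $h$ with $\Pr_D[h(x)\ne y]\le\e$.
\end{definition}

The marginal distribution of $x$ is arbitrary, and so is the form of $h$. This is known as \emph{improper} learning. A bound on the running time also applies to evaluating $h$ at a point.

\paragraph{Previous hardness results}
The known lower bounds are of two kinds. Those of the first kind hold for two halfspaces but restrict the hypothesis or the method. Proper learning is NP-hard~\cite{BR}, and so is weak learning by any function of a constant number of halfspaces~\cite{KhS}. The class has large threshold degree~\cite{She} and large dimension complexity~\cite{BJ}. Correlational statistical queries need quasi-polynomial time even when there is an inverse-polynomial margin, but on instances that general algorithms solve in polynomial time~\cite{DMRT}.

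Lower bounds of the second kind hold for all learners but need many halfspaces. Klivans and Sherstov~\cite{KS} proved hardness for $N^\e$ halfspaces from lattice problems. Hardness for $\omega(\log N)$ halfspaces follows from an assumption on random SAT~\cite{DS}, and for $\omega(1)$ halfspaces from local pseudorandom generators~\cite{DV}. Tiegel~\cite{Tie24} reached $\omega(\log\log N)$ halfspaces from worst-case lattice problems, and showed that statistical query (SQ) algorithms need accuracy $N^{-\Omega(k)}$. He pointed out that there was no comparable evidence of hardness for two halfspaces.

\paragraph{Hardness assumption, SQ model and main results}
We rely on the same lattice problems as~\cite{Tie24}. Given an $n$-dimensional lattice, $\mathrm{GapSVP}_\alpha$ asks to approximate the length of its shortest nonzero vector within a factor $\alpha$. The problem $\mathrm{SIVP}_\alpha$ asks for $n$ linearly independent lattice vectors whose maximum length is within a factor $\alpha$ of optimal. No familiarity with lattices is needed for our proofs.

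\begin{assumption}\label{as:lattice}
For every polynomial $\alpha=\alpha(n)$, quantum algorithms need time $2^{\Omega(n)}$ to solve $\mathrm{GapSVP}_\alpha$ or $\mathrm{SIVP}_\alpha$.
\end{assumption}

An SQ algorithm receives no examples. It submits functions $\phi\colon\R^N\times\{\pm1\}\to[-1,1]$ and obtains $\E_D\phi$ up to an additive error $\tau$, called the \emph{accuracy}. As usual, $1/\tau^2$ stands for the number of examples and the number of queries stands for the running time.

Our main result is the following.

\begin{theorem}[see Theorem~\ref{thm:full} for the full version]\label{thm:intro}
Under Assumption~\ref{as:lattice}, the following hold for intersections of two halfspaces over $\{0,1\}^N$.
\begin{enumerate}
\item[(a)] For every constant $C\ge2$ there is $\delta=\Omega(1/(C\log^2C))$ such that no $N^C$-time algorithm learns to error $\frac12-N^{-\delta}$ from $N^{1+\delta}$ examples.
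\item[(b)] No algorithm running in time $N^{\log N/(\log\log N)^4}$ learns to error $0.49$ from $N(\log N)^{O(1)}$ examples.
\end{enumerate}
Both statements hold even if the first halfspace has integer weights of magnitude at most $N^3$ and the second is a monotone disjunction.
\end{theorem}

Thus every polynomial-time learner for two halfspaces uses polynomially more data than is statistically necessary. The number two is optimal, since there is no such gap for one halfspace.

The proof produces polynomially more than $N$ points whose labels are realizable but look random. It therefore bounds other resources too. An $N^C$-time learner cannot output hypotheses of $N^{1+\delta}$ bits, in any representation and from any number of examples, although the target has $O(N\log N)$ bits. An online learner that takes time $N^C$ per round can be forced to make more than $N^{1+\delta}$ mistakes, although the halving algorithm makes $O(N\log N)$.

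For $k$ halfspaces, the exponent $\delta$ grows like $k^2$. In particular, for constant $k$ every learner needs time $N^{\Omega(k/\log k)}$, which replaces $\omega(\log\log N)$ in~\cite{Tie24} by $\omega(1)$.

In the SQ model we obtain a larger gap, against much stronger algorithms.

\begin{theorem}\label{thm:sq}
Fix $k\ge2$ and $\e\in(0,1/2)$, and let $\tau=N^{-k/2+\e}$. Every SQ algorithm that uses queries of accuracy $\tau$ and learns the intersection of $k$ halfspaces over $\R^N$ to error $\frac12-\tau$ makes at least $\exp(\Omega(N^{\e/(2k)}))$ queries.
\end{theorem}

For $k=2$ this corresponds to $N^{2-2\e}$ examples. The exponent $k$ is the right one for our instance, which linear programming learns from $O(N^k)$ examples.

\paragraph{Future work}
We do not show that two halfspaces are hard to learn from arbitrarily many examples, and our instances cannot show this. In both of them, each negative example violates exactly one constraint. The label is then the sign of the product of the two affine forms, so $O(N^2)$ examples suffice in polynomial time. A lower bound beyond $N^2$ must use points that violate both constraints. A more modest goal is to make $\delta$ in Theorem~\ref{thm:intro} independent of $C$. Proposition~\ref{prop:pancakes} does this under an average-case assumption.

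\subsection{More on Previous Results}

The closest works are~\cite{Tie24} and Tiegel's earlier paper~\cite{Tie23} on agnostically learning one halfspace. From the former we take the idea of cutting out ``parallel pancakes'' with several polynomial threshold functions. The latter observes that one polynomial of moderate degree is correct on all but the outermost pancakes, and treats those as label noise. Related constructions appear in~\cite{Dan,DKMR}. Our contribution is to convert this noise, which is one-sided, into a single additional halfspace of small dimension.

That halfspace is a Bloom filter~\cite{Blo}. Removing label noise by adding coordinates is a classical device: Freund and Schapire~\cite{FS} add one coordinate per example. That would leave no gap between dimension and sample size, whereas we pay only for the misclassified examples. Jain, Lin and Sahai~\cite{JLS} also compress sparse errors into a short secret, in a different setting.

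Gaps between statistical and computational sample complexity were first shown for specially designed classes~\cite{DGR,Ser}, and later for agnostic learning of halfspaces over sparse vectors~\cite{DLS}. Our SQ bound uses the framework of~\cite{FGRVX,DKS}. It is related to the conjectured $N^2$ threshold for clustering two Gaussians with unknown covariance~\cite{DDW,MW}.

On the algorithmic side, Alman, Patel and Servedio~\cite{APS} learn two halfspaces in time $2^{\tilde O(\sqrt N)}$. Lu~\cite{Lu} achieves time $2^{O(A+N/A)}$ with $2^{O(A)}$ examples, for $\log N\lesssim A\le\sqrt N$. Theorem~\ref{thm:intro} shows that some trade-off between the two resources is unavoidable.

\section{Technical Overview}

\paragraph{Realizable labels that look random}
Suppose that we can construct $M\gg N$ points in dimension $N$, labelled by two halfspaces, so that the labels cannot be distinguished efficiently from coin flips. Run a learner on the uniform distribution over these points. If it sees few of them and predicts the others, it distinguishes the labels from coin flips. So it must see $\Omega(M)$ examples.

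The two halfspaces may depend on the entire list of points. Moreover, the reduction never has to compute them. We use both freedoms.

\paragraph{Lower bound based on Assumption~\ref{as:lattice}}
Lattice problems give labelled points in roughly $n$ dimensions, together with a hidden linear form $t$. The value of $t$ is close to an integer on positive points and close to a half-integer on negative points. Its tails are those of a Gaussian with variance $\Theta(n)$. The labels look random to algorithms running in time $2^{o(n)}$.

Choose a polynomial $p(t)$ of degree $4r$ that is negative near the half-integers in $[-r,r]$ and positive elsewhere. It defines a halfspace over the monomials of degree $4r$. This halfspace accepts \emph{every} positive point. It errs only on negative points with $|t|>r$, which we call \emph{exceptions}. They make up a fraction $\eta=e^{-\Omega(r^2/n)}$ of the sample.

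To remove the exceptions, we append to each point a sparse random Boolean vector, its \emph{tag}. Tags are independent of the labels, so they do not help a distinguisher. Let $U$ be the set of coordinates used by the tags of the exceptions. The disjunction of the tag coordinates outside $U$ rejects every exception. With about $\eta Mn$ tag coordinates, it accepts all other points. This disjunction is our second halfspace.

The number of points thus exceeds the dimension by a factor of about $1/\eta$. For $r=\rho n$, the dimension, this factor, and the time needed to attack the labels are
\[
N=2^{\Theta(\rho\log(1/\rho)\,n)},\qquad 1/\eta=2^{\Theta(\rho^2n)},\qquad 2^{\Theta(n)}.
\]
For a small constant $\rho$, the last quantity is a large power of $N$, while the middle one is still a positive power of $N$.

\paragraph{SQ lower bound}
Consider the slab $|\ip{w,x}|\le1$, an intersection of two halfspaces. Let $\ip{w,x}$ be within a tiny distance of $\pm1$, and let $x$ be Gaussian in the other directions. Positive points lie just inside the slab and negative points just outside. Both classes nearly match three moments of the Gaussian, so the first usable signal has degree four. This gives the threshold $N^2$. For general $k$ we place the boundary at the nodes of a Gaussian quadrature in the same way.

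\paragraph{Comparison to~\cite{Tie24}}
The reduction in~\cite{Tie24} covers $\Theta(n)$ pancakes, so that no example falls outside them. With two halfspaces, this makes the dimension as large as the time needed to solve the lattice problem. We stop much earlier and store the exceptions. We also bound the number of monomials of degree $d$ by $O(n/d)^d$ instead of $n^d$, which is what makes the gap polynomial. In the SQ instance of~\cite{Tie24}, the two classes occupy separate, interlacing pancakes. In ours they share the same pancakes, which doubles the number of matched moments per halfspace.

\section{Preliminaries}

\paragraph{Notation}
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Reduction modulo $1$ takes values in $[0,1)$. The \emph{advantage} of a test between two distributions is the difference of its acceptance probabilities. Our reductions need real inputs only to polynomially many bits.

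\paragraph{Continuous LWE}
Fix $\gamma=2\sqrt n$ and $\beta=1/n$.

\begin{definition}[CLWE~\cite{BRST}]
The input consists of independent samples $(x,z)\in\R^n\times[0,1)$ with $x\sim\cN(0,\frac1{2\pi}I_n)$. In the \emph{null} case, $z$ is uniform and independent of $x$. In the \emph{planted} case, a uniformly random unit vector $w$ is drawn once, and
\[
z=\gamma\ip{w,x}+e \bmod 1,\qquad e\sim\cN(0,\beta^2/2\pi),
\]
with fresh $e$ for every sample. The task is to distinguish the two cases.
\end{definition}

\begin{assumption}\label{as:clwe}
There is $c\in(0,1]$ such that no algorithm running in time $2^{cn}$ solves CLWE with advantage $1/2$ for all large $n$.
\end{assumption}

For $\gamma\ge2\sqrt n$ and polynomially bounded $\gamma/\beta$, Bruna, Regev, Song and Tang~\cite[Theorem~3.1 and Corollary~3.2]{BRST} give a quantum reduction from $\mathrm{GapSVP}$ and $\mathrm{SIVP}$, with polynomial approximation factors, to CLWE. As in~\cite{Tie23,Tie24}, we apply it in the exponential-time regime, where it derives Assumption~\ref{as:clwe} from Assumption~\ref{as:lattice}. Our own reductions start from CLWE and are classical.

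\paragraph{Hermite polynomials and moment-matching distributions}
Let $G=\cN(0,1)$, let $h_0,h_1,\dots$ be its orthonormal polynomials, and write $\hat g(j)=\E_G[gh_j]$. We use three standard facts. The first and third can be found in~\cite[25.4.46 and 22.14.17]{AS}, and the second in~\cite[Chapter~11]{OD}.

\begin{fact}\label{fact:hermite}
\begin{enumerate}
\item For every $m\ge1$, there is a distribution with exactly $m$ support points whose moments of degree at most $2m-1$ equal those of $G$.
\item For $g\in L^2(G)$, unit vectors $w,w'$, and $x\sim\cN(0,I_n)$,
\[
\E\big[g(\ip{w,x})\,g(\ip{w',x})\big]=\sum_{j\ge0}\hat g(j)^2\ip{w,w'}^j .
\]
\item For all $j$ and $t$, we have $|h_j(t)|\le 2e^{t^2/4}$.
\end{enumerate}
\end{fact}

\section{Hardness Under Lattice Assumptions}

Let $\mathcal C_{N,k}$ be the class of functions on $\{0,1\}^N$ obtained by intersecting one monotone disjunction with at most $k-1$ halfspaces whose weights and thresholds are integers of magnitude at most $N^3$. The following reduction is the core of our argument.

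\begin{theorem}\label{thm:reduction}
Let $n$ be sufficiently large, and let $k\ge2$ and $r\ge1$ be integers with $R:=(k-1)r\le n$. Let $N$ and $M$ be positive integers with
\begin{equation}\label{eq:params}
N\ge\Big(\frac{32n}{r}\Big)^{8r}
\qquad\text{and}\qquad
M\le\min\Big\{2^n,\ \frac{N\,e^{R^2/(2n)}}{1000\,n}\Big\}.
\end{equation}
There is a randomized algorithm, running in time $M\cdot\poly(N)$, that maps $M$ CLWE samples to $M$ labelled points in $\{0,1\}^N\times\{\pm1\}$ with the following properties.
\begin{enumerate}
\item In the null case, the vector of labels is uniform on $\{\pm1\}^M$ and independent of the points.
\item In the planted case, with probability at least $0.9$, some function in $\mathcal C_{N,k}$ agrees with all $M$ labels.
\end{enumerate}
\end{theorem}

To work on the Boolean cube with small weights, we use the following encoding. It is proved in Appendix~\ref{app:encoding}.

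\begin{lemma}\label{lem:encoding}
Let $1\le r\le n$, $d=4r$ and $N\ge(32n/r)^{8r}$. There is a map $\Phi$ from the unit ball of $\R^{n+2}$ to $\{0,1\}^{\lfloor N/2\rfloor}$, computable in time $\poly(N)$, with the following property. For every polynomial $P(v)=\prod_{j=1}^d\ip{a_j,v}$ with all $\|a_j\|\le20n$, there is a halfspace $f$ whose weights and threshold are integers of magnitude at most $N^3$, such that
\[
f(\Phi(v))=\operatorname{sign}P(v)\qquad\text{whenever}\qquad |P(v)|\ge\tfrac12(d-1)!\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $d=4r$ and $N'=\lceil N/2\rceil$.

\medskip\noindent\textbf{The reduction.}
We process each sample $(x,z)$ independently.
\begin{enumerate}
\item Draw a uniform label $y\in\{\pm1\}$. Set $z'=z$ if $y=+1$, and $z'=z+\frac12\bmod1$ if $y=-1$.
\item If $\|x\|^2\le n$, set $v=\frac12(x/\sqrt n,\,z',\,1)$. Otherwise set $v=0$. In both cases $\|v\|\le1$.
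\item Draw $2n$ independent uniform elements of $\{1,\dots,N'\}$. Let the tag $u\in\{0,1\}^{N'}$ be the indicator vector of the resulting set.
\item Output the point $(\Phi(v),u)\in\{0,1\}^N$ with label $y$.
\end{enumerate}
In the null case, $z'$ is uniform conditionally on $(x,y)$. Hence $y$ is independent of $(x,z',u)$, which proves the first property.

From now on, consider the planted case and fix $w$. Gaussian tail bounds give
\[
\Pr\big[|e|>\tfrac18\big]\le2e^{-\pi n^2/64},
\qquad
\Pr\big[\|x\|^2>n\big]\le(2\pi e^{1-2\pi})^{n/2}\le e^{-n}.
\]
Since $M\le2^n$, with probability $1-o(1)$ every sample satisfies $|e|\le\frac18$ and $\|x\|^2\le n$. On this event, the number
\[
t=\gamma\ip{w,x}-z'
\]
is within $\frac18$ of $\Z$ for every positive example, and within $\frac18$ of $\Z+\frac12$ for every negative example.

\medskip\noindent\textbf{The first $k-1$ halfspaces.}
Split $\{-R,\dots,R-1\}$ into sets $I_1,\dots,I_{k-1}$ of $2r$ consecutive integers, and define
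\[
p_i(t)=\prod_{j\in I_i}(4t-4j-1)(4t-4j-3).
\]
This polynomial has degree $d$. It is negative exactly when $t\in(j+\frac14,j+\frac34)$ for some $j\in I_i$. Therefore:
\begin{itemize}
\item every positive example has $p_i(t)>0$ for all $i$;
\item every negative example with $|t|\le R$ has $p_i(t)<0$ for some $i$.
\end{itemize}

We now check the hypotheses of Lemma~\ref{lem:encoding}. Each factor of $p_i$ has the form $4t-b$, where $b$ is an odd integer with $|b|\le4n$. It equals $\ip{a,v}$ for $a=(16n\,w,\,-8,\,-2b)$, and
\[
\|a\|^2\le256n^2+64+64n^2\le(20n)^2 .
\]
For each example, $4t$ is within $\frac12$ of an even integer. So its distance to each of the $d$ values of $b$ is at least $\frac12$. These values are spaced $2$ apart, so the $\ell$-th closest one is also at distance at least $\ell-1$. It follows that $|p_i(t)|\ge\frac12(d-1)!$. The lemma gives halfspaces $f_1,\dots,f_{k-1}$ with $f_i(\Phi(v))=\operatorname{sign}p_i(t)$ on all $M$ examples.

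\medskip\noindent\textbf{There are few exceptions.}
Call an example an \emph{exception} if $y=-1$ and $|t|>R$. For an exception we have $|\gamma\ip{w,x}|>R-1$. The variable $\gamma\ip{w,x}$ has law $\cN(0,2n/\pi)$, so
\[
\Pr\big[|\gamma\ip{w,x}|>R-1\big]\le\min\big\{1,\ 2e^{-\pi(R-1)^2/(4n)}\big\}\le2e^{-R^2/(2n)} .
\]
For $R\ge6$, the last step uses $\frac\pi4(R-1)^2\ge\frac12R^2$. For $R\le5$, the right-hand side exceeds $1$ because $n$ is large.

The label is independent of $x$. Hence the expected number of exceptions is at most $Me^{-R^2/(2n)}$, which is at most $N/(1000n)$ by~\eqref{eq:params}. By Markov's inequality, with probability at least $0.99$ there are at most $N/(10n)$ exceptions.

\medskip\noindent\textbf{The last halfspace.}
Let $U$ be the union of the supports of the tags of all exceptions. On the event above,
\[
|U|\le2n\cdot\frac N{10n}\le\frac{N'}2 .
\]
Let $f_k$ be the monotone disjunction $\bigvee_{j\notin U}u_j$. By the definition of $U$, it rejects every exception.

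Condition on the CLWE samples, the labels, and the tags of the exceptions. This fixes $U$ and leaves the distribution of all other tags unchanged. A positive example is rejected by $f_k$ only if all $2n$ of its draws fall in $U$, which has probability at most $2^{-2n}$. So $f_k$ accepts every positive example, except with probability $M2^{-2n}\le2^{-n}$.

Altogether, with probability $0.99-o(1)$, all of $f_1,\dots,f_k$ accept each positive example, and at least one of them rejects each negative example.
\end{proof}

Next we turn learners into tests. An online learner receives the points one at a time, predicts each label, and then sees it. Its running time is measured per round. The \emph{size} of a hypothesis is the length of its description with respect to a fixed deterministic evaluation procedure.

\begin{lemma}\label{lem:test}
Let $\mathcal C$ be a class of functions and let $5/\sqrt M\le\alpha\le1/2$. Suppose that an algorithm running in time $T$ does one of the following:
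\begin{enumerate}
\item[(i)] it learns $\mathcal C$ to error $\frac12-\alpha$ from at most $\alpha M$ examples;
\item[(ii)] it learns $\mathcal C$ to error $\frac12-\alpha$ with a hypothesis of size at most $\alpha^2M$;
\item[(iii)] it learns $\mathcal C$ online with at most $M/3$ mistakes.
\end{enumerate}
Then there is a test on lists of $M$ labelled points, running in time $\poly(M,T)$, with the following guarantees. It accepts with probability at least $2/3$ if the labels agree with a function in $\mathcal C$. It accepts with probability at most $0.01$ if the labels are uniform and independent of the points.
\end{lemma}

\begin{proof}
The test rejects whenever the algorithm exceeds its bound on time, examples or size. In cases (i) and (ii), it runs the algorithm on independent uniform draws from the list. It accepts if the resulting hypothesis errs on at most $(\frac12-\alpha)M$ entries of the list. In case (iii), it presents the list in order and accepts if there are at most $M/3$ mistakes. The first guarantee is immediate. For the second, suppose that the labels are random. Each case uses Hoeffding's inequality.

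(i) Condition on the points, the entries drawn, their labels, and the coins of the algorithm. At least $(1-\alpha)M$ labels remain uniform and independent of the hypothesis. Except with probability $e^{-8}$, the number of errors is at least
\[
\tfrac12(1-\alpha)M-2\sqrt M>\big(\tfrac12-\alpha\big)M .
\]

(ii) There are fewer than $2^{\alpha^2M+1}$ hypotheses, and each passes with probability at most $e^{-2\alpha^2M}$. Since $\alpha^2M\ge25$, the union bound is below $0.01$.

(iii) The number of mistakes is binomial with parameters $M$ and $\frac12$. It is at most $M/3$ with probability at most $e^{-M/18}$. This is below $0.01$, because the range of $\alpha$ forces $M\ge100$.
\end{proof}

Composing Theorem~\ref{thm:reduction} with Lemma~\ref{lem:test} gives a CLWE algorithm with advantage at least $0.9\cdot\frac23-0.01>\frac12$ and running time $\poly(M,N,T)$. It remains to choose parameters. The case $k=2$ of the next theorem contains Theorem~\ref{thm:intro}.

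\begin{theorem}\label{thm:full}
Under Assumption~\ref{as:clwe}, there is $c'>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all constants $k,C\ge2$ there is
\[
\delta\ge\min\Big\{C,\ \frac{c'k^2}{C\log^2C}\Big\}
\]
such that no $N^C$-time algorithm learns $\mathcal C_{N,k}$ to error $\frac12-N^{-\delta}$ from $N^{1+\delta}$ examples. Neither can it do so with hypotheses of size $N^{1+\delta}$, nor learn $\mathcal C_{N,k}$ online with $N^{1+\delta}$ mistakes.
\item[(b)] No algorithm running in time $N^{\log N/(\log\log N)^4}$ learns $\mathcal C_{N,2}$ to error $0.49$ from $N(\log N)^{O(1)}$ examples.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $C_0\ge10^4$ be a sufficiently large absolute constant, and set
\[
\lambda=\frac{c}{C_0C},\qquad
\rho=\frac{\lambda}{16\log(1/\lambda)},\qquad
\delta_j=\frac{(j-1)^2\rho^2}{50\lambda}\quad(j\ge2).
\]
Then $\delta_j\ge c'j^2/(C\log^2C)$ for a constant $c'>0$ that depends only on $c$. Let $j\in\{2,\dots,k\}$ be maximal with $\delta_j\le4C$. It exists because $\delta_2\le1$. Put $\delta=\delta_j$. If $j<k$, then $\delta\ge\delta_{j+1}/4>C$. So $\delta$ satisfies the claimed bound in either case.

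For large $n$, we apply Theorem~\ref{thm:reduction} with $j$ halfspaces and
\[
r=\lfloor\rho n\rfloor,\qquad N=\lceil e^{\lambda n}\rceil,\qquad M=\lceil N^{1+4\delta}\rceil .
\]
We check its hypotheses. First, $(j-1)^2\rho^2=50\lambda\delta\le200C\lambda\le1$, so $R=(j-1)r\le n$.

Second, $\lambda\le10^{-4}$ gives $32/\rho\le\lambda^{-2}$. The function $r\mapsto r\log(32n/r)$ is increasing on $[1,n]$, so
\[
8r\log\frac{32n}r\le8\rho n\log\frac{32}\rho\le16\rho n\log\frac1\lambda=\lambda n\le\log N .
\]

Third, $r\ge\rho n/2$ gives $R^2/(2n)\ge6\delta\lambda n$. Hence $M\le Ne^{R^2/(2n)}/(1000n)$ for large $n$. Finally, $M\le N^{17C}\le2^n$.

With $\alpha=N^{-\delta}$, each of $\alpha M$, $\alpha^2M$ and $M/3$ is at least $N^{1+\delta}$. Since $\mathcal C_{N,j}\subseteq\mathcal C_{N,k}$, each algorithm described in (a) satisfies the hypothesis of Lemma~\ref{lem:test}. It would therefore solve CLWE in time $N^{O(C)}=e^{O(cn/C_0)}\le2^{cn}$, a contradiction.

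(b) Take $k=2$, $r=\lceil\sqrt n\log^{3/4}n\rceil$ and $N=\lceil(32n/r)^{8r}\rceil$. Then $\log N=\Theta(\sqrt n\log^{7/4}n)$. The largest $M$ allowed by~\eqref{eq:params} satisfies
\[
M/N=\exp\big(\Theta(\log^{3/2}n)\big),
\]
which exceeds every fixed power of $\log N$. Apply Lemma~\ref{lem:test}(i) with $\alpha=0.01$. The logarithm of the resulting running time is
\[
O\Big(\frac{\log^2N}{(\log\log N)^4}\Big)=O\Big(\frac n{\sqrt{\log n}}\Big)=o(n),
\]
again a contradiction.
\end{proof}

If $k$ is a large enough multiple of $C\log C$, then $\delta\ge C$. The bound on the number of examples is then no restriction, so no $N^C$-time learner exists. This is the time lower bound $N^{\Omega(k/\log k)}$ stated in the introduction.

A gap also follows from much weaker assumptions. Suppose only that CLWE needs time $2^{n^\theta}$ for some $\theta\in(\frac12,1)$. Take $k=2$, $r=\lfloor n^\theta/\log^3n\rfloor$ and $N=\lceil\exp(n^\theta/\log n)\rceil$. The same argument shows that polynomial-time learners for two halfspaces need $N\exp((\log N)^{2-1/\theta-o(1)})$ examples.

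\section{SQ Hardness}

In this section we prove Theorem~\ref{thm:sq}. The hard distribution lies very close to the boundary of the target, so its $\chi^2$-divergence from the Gaussian is large. The usual correlation bound~\cite{DKS} is proportional to this divergence and would lose the exponent we are after. We bound the Hermite coefficients one by one instead. Implied constants may depend on $k$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $N$ be large, and set
\[
n=\lfloor\sqrt N\rfloor,\qquad \kappa=n^{-1/2+\e/(2k)},\qquad \sigma=\kappa^{2k}.
\]
Note that $\sigma=\Theta(N^{-k/2+\e/2})=o(\tau)$.

\medskip\noindent\textbf{The hard instance is an intersection of $k$ halfspaces.}
By Fact~\ref{fact:hermite}, there is a distribution $Q$ on points $a_1<\dots<a_{2k}$ that matches the first $4k-1$ moments of $G$. Define $f\colon\R\to\{\pm1\}$ by
\[
f(t)=+1\iff(t-a_{2i-1})(t-a_{2i})\ge0\ \text{ for all }i\le k .
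\]
For a unit vector $w\in\R^n$, define a distribution $D_w$ as follows. Draw $a\sim Q$, and draw $t$ uniformly from $[a-\sigma,a+\sigma]$. Let $x=tw+x_\perp$, where $x_\perp$ is an independent standard Gaussian on $w^\perp$. Output $(x,f(t))$.

Map $x$ to its vector of monomials of degree at most $2$. There are at most $n^2\le N$ of them, and we pad with zeros. The image of $D_w$ is an intersection of $k$ halfspaces in $\R^N$. Queries and hypotheses on the image are functions of $(x,y)$ and of $x$ respectively, so it suffices to prove the lower bound for $D_w$.

\medskip\noindent\textbf{Moment matching.}
The function $f$ changes sign at each $a_i$. For small $\sigma$, the label is therefore uniform and independent of $a$. Given the label $y$ and the node $a$, the variable $t$ is uniform on one half of $[a-\sigma,a+\sigma]$.

Let $A_y$ be the law of $t$ given $y$, and let $g_y$ be its density with respect to $G$. The distribution $A_y$ is supported on an interval that depends only on $k$, and its Lebesgue density is at most $1/\sigma$. Consequently
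\[
\E_G[g_y^2]=O(1/\sigma),
\qquad
|\hat g_y(j)|=|\E_{A_y}h_j|=
\begin{cases}
O(\sigma)&\text{if }1\le j<4k,\\
O(1)&\text{if }j\ge4k.
\end{cases}
\]
The first case holds because $\E_Qh_j=0$ and $|t-a|\le\sigma$. The second is Fact~\ref{fact:hermite}(3), and its constant does not depend on $j$.

\medskip\noindent\textbf{Pairwise correlations.}
Let $D_0$ be $\cN(0,I_n)$ with an independent uniform label. The density of $D_w$ with respect to $D_0$ is $1+\Delta_w$, where $\Delta_w(x,y)=g_y(\ip{w,x})-1$. We have $\E_{D_0}\Delta_w^2=O(1/\sigma)$. If $|\ip{w,w'}|\le\kappa\le\frac12$, then Fact~\ref{fact:hermite}(2) gives
\begin{equation}\label{eq:corr}
\big|\E_{D_0}[\Delta_w\Delta_{w'}]\big|
\le\E_y\sum_{j\ge1}\hat g_y(j)^2\kappa^j
=O(\sigma^2+\kappa^{4k})\le\frac{\tau^2}2 .
\end{equation}
Two uniform elements of $\{\pm n^{-1/2}\}^n$ have inner product of magnitude above $\kappa$ with probability at most $2e^{-\kappa^2n/2}$. By a union bound, there is a set $W$ of
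\[
\lfloor e^{\kappa^2n/4}\rfloor=\exp\big(\Omega(N^{\e/(2k)})\big)
\]
unit vectors such that~\eqref{eq:corr} holds for all distinct $w,w'\in W$.

\medskip\noindent\textbf{Counting queries.}
Fix a query $\phi$, and let $S$ be the set of $w\in W$ with $\E_{D_w}\phi-\E_{D_0}\phi>\tau$. By Cauchy--Schwarz and~\eqref{eq:corr},
\[
|S|^2\tau^2\le\Big(\E_{D_0}\Big[\phi\sum_{w\in S}\Delta_w\Big]\Big)^2
\le\E_{D_0}\Big[\Big(\sum_{w\in S}\Delta_w\Big)^2\Big]
\le O\Big(\frac{|S|}\sigma\Big)+\frac{|S|^2\tau^2}2 .
\]
Hence $|S|=O(1/(\sigma\tau^2))=N^{O(1)}$. The same holds for $-\phi$. So $\E_{D_0}\phi$ is a valid answer to the query for all but $N^{O(1)}$ vectors in $W$.

Consider the oracle that returns $\E_{D_0}\phi$ whenever this is valid, and the exact value otherwise. Take an algorithm making $q$ queries and fix its coins. Let $\phi_1,\dots,\phi_q$ and $h$ be its queries and its output when all answers are taken from $D_0$. Let $\phi_{q+1}(x,y)=yh(x)$, which has mean zero under $D_0$.

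For all but $(q+1)N^{O(1)}$ vectors $w\in W$, the answers from $D_0$ are valid for all $q+1$ functions. For each such $w$, the algorithm outputs $h$, and the error of $h$ under $D_w$ is
\[
\tfrac12\big(1-\E_{D_w}\phi_{q+1}\big)\ge\tfrac12-\tfrac\tau2 .
\]
Averaging over the coins and over a uniform $w\in W$, the success probability is at most $(q+1)N^{O(1)}/|W|$. The theorem follows.
\end{proof}

The intervals $(a_{2i-1},a_{2i})$ are disjoint, so the label is almost surely the sign of the product of the $k$ affine forms. This is a polynomial threshold function of degree $k$ in $N$ variables. Linear programming learns it from $O(N^k)$ examples, as claimed in the introduction.

The same idea gives a reduction that applies to all algorithms. In the \emph{two-pancakes problem}, one must distinguish $M$ independent samples of $\cN(0,I_N)$ from $M$ samples of the following distribution. For a hidden unit vector $w$, the value $\ip{w,x}$ is a random sign plus uniform noise in $[-N^{-2},N^{-2}]$, and $x$ is standard Gaussian on $w^\perp$. Problems of this type are conjectured to be hard for $M\le N^{2-\e}$~\cite{DDW,MW}. The known algorithms that use fewer samples need exponentially small noise~\cite{ZSWB,DK}.

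\begin{proposition}\label{prop:pancakes}
Let $N\le M\le N^2$. A polynomial-time algorithm that learns the intersection of two halfspaces over $\R^N$ to error $0.49$ from $M/100$ examples yields a polynomial-time algorithm for the two-pancakes problem with $M$ samples and advantage $1/2$.
\end{proposition}

\begin{proof}
Let $\sigma=N^{-2}$. For each sample $x$, draw a uniform label $y$ and output $(x',y)$ with $x'=(1-3\sigma y)x$. In the planted case, positive points have $|\ip{w,x'}|\le(1-3\sigma)(1+\sigma)<1$. Negative points have $|\ip{w,x'}|\ge(1+3\sigma)(1-\sigma)>1$. So the labels agree with a slab.

In the Gaussian case, $x'$ given $y$ has law $\cN(0,(1-3\sigma y)^2I_N)$. Its relative entropy with respect to $\cN(0,I_N)$ is $O(N\sigma^2)$. By Pinsker's inequality, the whole list is within total variation distance $O(\sigma\sqrt{MN})=o(1)$ of a list with independent labels. Now apply Lemma~\ref{lem:test}(i) with $\alpha=0.01$.
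\end{proof}

\appendix
\section{Missing Lemmas}\label{app:encoding}

\begin{proof}[Proof of Lemma~\ref{lem:encoding}]
Let $L=(110n/d)^d$. Then $L\ge27^4$ and $2L^2\le(32n/r)^{8r}\le N$.

\medskip\noindent\textbf{Margin.}
Let $\varphi(v)$ be the vector of coordinates of $v^{\otimes d}$ in the standard orthonormal basis of the symmetric tensors. Its entries are $\sqrt{d!/\nu!}\,v^\nu$ for multi-indices $\nu$ with $|\nu|=d$. We have $\|\varphi(v)\|=\|v\|^d\le1$. Since $d\le4n$, the number of entries is
\[
\binom{n+1+d}d\le\Big(\frac{6en}d\Big)^d\le L .
\]
Let $\psi$ be the orthogonal projection of $(20n)^{-d}\,a_1\otimes\dots\otimes a_d$ onto the symmetric tensors, written in the same basis. Then $\|\psi\|\le1$ and $\ip{\psi,\varphi(v)}=(20n)^{-d}P(v)$. Suppose that $|P(v)|\ge\frac12(d-1)!$. Using $d!\ge(d/e)^d$ and $2d\le2^d$, we obtain
\[
|\ip{\psi,\varphi(v)}|\ge\frac{d!}{2d\,(20n)^d}\ge\Big(\frac d{40en}\Big)^d\ge\frac1L .
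\]

\medskip\noindent\textbf{Rounding.}
Let $B$ be the power of two with $4L^2\le B<8L^2$. Round $B\varphi(v)$ and $B\psi$ to integer vectors $X$ and $Y$ with entries in $[-B,B]$, changing each entry by at most $1$. Then
\[
\big|\ip{Y,X}-B^2\ip{\psi,\varphi(v)}\big|\le2B\sqrt L+L\le3BL<\frac{B^2}L .
\]
Hence $\ip{Y,X}$ is nonzero and has the same sign as $P(v)$.

\medskip\noindent\textbf{Binary encoding.}
Let $\Phi(v)$ list the binary digits of the integers $X_\nu+B\in[0,2B]$, padded with zeros. This map does not depend on $P$ and is computable in time $\poly(N)$. Each integer takes $\log_2B+2\le L$ bits, so at most $L^2\le N/2$ bits are used.

The inequality $\ip{Y,X}\ge0$ is linear in these bits. Its weights are integers of magnitude at most $2B^2\le128L^4$. Its threshold $B\sum_\nu Y_\nu$ has magnitude at most $B^2L\le64L^5$. Both bounds are at most $8L^6\le N^3$.
\end{proof}

\end{document}
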